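# Which vehicles can be mixed in a bidirectional platoon with asymmetric velocity coupling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string of double-integrator vehicles is studied in which neighbours are coupled symmetrically in position and with asymmetry $h>0$ in velocity. Each vehicle has a mass $m$, a position gain $a$ and a velocity gain $r$. Such a string is known to be stable when the vehicles are sorted by decreasing $r$. This paper asks which vehicle types can be combined without sorting. For $h\le 1$ and types with $h(1-h)r^2\le ma$, strings of every length and order are stable if and only if all types satisfy $r=\alpha+\gamma ma$ with common constants $\alpha,\gamma\ge0$. The condition is necessary for all parameter values: if the vehicles are drawn independently from a compactly supported distribution that violates it, the string is unstable with probability tending to one as its length grows. For otherwise identical vehicles with a small relative tolerance $\varepsilon$ on $r$, the maximal stable length is of order $\varepsilon^{-2}$ in the worst case. For independent, identically distributed, bounded and strictly sub-Gaussian errors with standard deviation $\varepsilon\to0$, stability is lost at the length $\exp((\tau_*+o(1))/\varepsilon^2)$, where $\tau_*$ is given in closed form.

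## 1 Introduction

A platoon on a public road is assembled from whichever vehicles happen to be available. They differ in load and tuning, and their order is rarely a design variable. A control law for such a platoon should therefore remain stable when the vehicles are rearranged or more of them join.

Among bidirectional laws that use only relative measurements, the combination of symmetric position coupling and asymmetric velocity coupling (SPAV) has attracted particular interest. Hao and Barooah [2] found from a PDE approximation that it improves the stability margin from order $N^{-2}$ to order $N^{-1}$, where $N$ is the number of vehicles. They also found that heterogeneity matters little under symmetric control. Transients of homogeneous SPAV strings were studied in [3].

Herman, Knorn and Ahlén [1] treated heterogeneous SPAV strings by port-Hamiltonian methods and recommended the design as a standard. Their stability theorem allows arbitrary masses and position gains. It requires, however, that the velocity gains do not increase from the front to the rear [1, Assumption 2]. This requirement depends on the order of the vehicles, and arbitrarily small errors in nominally equal gains violate it. Fully symmetric control needs no such assumption.

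Other work on heterogeneous strings addresses different questions. Necessary stability conditions for periodic arrangements of two or three vehicle types are derived in [4]. A sufficient condition for string stability of heterogeneous platoons tracking a reference speed is given in [5], and heterogeneity is used as a design tool in [6]. Loss of stability with growing size in consensus networks is the subject of [7]. To our knowledge, it has not been determined which vehicles can be combined in an SPAV string, or what random errors in the gains do to its stability.

### 1.1 Problem formulation

The model is the SPAV string of [1] without disturbances. Vehicle $j\in\{1,\dots,N\}$ has spacing error $\Delta_j$ and velocity $v_j$, measured relative to a leader that moves at constant speed. With $v_0=0$ and $w_j=v_{j-1}-v_j$,

$$
\begin{aligned}
\dot\Delta_j&=w_j,\\
m_j\dot v_j&=(1+h)r_jw_j-(1-h)r_{j+1}w_{j+1}+a_j\Delta_j-a_{j+1}\Delta_{j+1}.
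\end{aligned}\tag{1}
$$

Terms with index $N+1$ are absent, and the asymmetry $h>0$ is fixed. The string is called *stable* if all eigenvalues of (1) have negative real part, and *unstable* if one has positive real part.

The triple $(m_j,a_j,r_j)\in(0,\infty)^3$ is the *type* of vehicle $j$. It consists of the mass and the two gains of the link to the predecessor. A *fleet* is a set of types, and a string from the fleet is any finite sequence of them, with repetitions allowed. A fleet is called *aligned* if there are $\alpha,\gamma\ge0$ such that

$$
r=\alpha+\gamma\,ma\qquad\text{for every type }(m,a,r)\text{ in the fleet.}\tag{2}
$$

The question is for which fleets every string is stable, and at what length stability is lost otherwise.

### 1.2 Contributions

1. A new Lyapunov function relaxes the ordering assumption of [1] when $h\le1$ and $h(1-h)r^2\le ma$. In this range, every string from an aligned fleet is stable. See Section 3.
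2. For every $h>0$, long random strings from a compact non-aligned fleet are unstable with probability tending to one. See Section 4. Together with the first result, this gives the exact criterion in Theorem 14.
3. For small tolerances on the velocity gains, the order of the worst-case critical length is determined. For bounded, strictly sub-Gaussian random tolerances, the exact exponent of the critical length is found. See Section 5.

The instability mechanism is analogous to gain coupling in distributed feedback lasers [8]. The proofs also use the truncated second-moment method of hypothesis testing [9], the perturbed test functions of [10], and ideas from the exit problem of [11]. The versions needed here are proved below.

**Notation.** The imaginary unit is $\mathrm i$, and $^*$ denotes complex conjugation. The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. Column vectors are written $\mathrm{col}(\cdot)$, and $\vec e_1=\mathrm{col}(1,0)$. An event holds *with high probability* (w.h.p.) if its probability tends to one in the limit considered. Constants in $O(\cdot)$ do not depend on $N$, $\varepsilon$, the frequency or the vehicle index.

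## 2 Mathematical preliminaries

### 2.1 Transfer matrices

Consider a solution of (1) proportional to $e^{st}$ with $\operatorname{Re}s\ge0$. Put $P_j=a_j+(1+h)r_js\neq0$, $Q_j=a_j+(1-h)r_js$ and $f_j=Q_j\Delta_j$, with $f_{N+1}=0$. Then $P_j\Delta_j=m_jsv_j+f_{j+1}$ and $v_{j-1}=v_j+s\Delta_j$, so that

$$
\begin{bmatrix}v_{j-1}\\ f_j\end{bmatrix}=T_j(s)\begin{bmatrix}v_{j}\\ f_{j+1}\end{bmatrix},\qquad
T_j(s)=\frac1{P_j}\begin{bmatrix}P_j+m_js^2&s\\ m_jsQ_j&Q_j\end{bmatrix}.
$$

The solution is determined by $v_N$, and $s$ is an eigenvalue if and only if $\vec e_1^{\,\mathrm T}T_1\cdots T_N\vec e_1=0$. In particular, $0$ is not an eigenvalue, and every eigenvector with $\operatorname{Re}s\ge0$ has $v_N\ne0$ and $\Delta_N\ne0$. Near the origin,

$$
T_j(s)=I+sG_j+O(|s|^2),\qquad G_j=\begin{bmatrix}0&1/a_j\\ m_j&-2hr_j/a_j\end{bmatrix}.
$$

Fix a *reference type* $(\bar m,\bar a,\bar r)$ with matrices $\bar T(s)$ and $\bar G$. Put $\bar q=\bar m\bar a$ and

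$$
\mu=\frac{h\bar r}{\sqrt{\bar q+h^2\bar r^2}},\qquad g=\frac{2h\bar r}{\bar a\mu},\qquad \nu=\frac{h\bar r^2(1+\mu^2)}{\bar a^2\mu}.\tag{3}
$$

Define $\phi_0\in(0,\pi/4)$ by $\cos2\phi_0=\mu$, and let

$$
z=\mathrm{col}(\cos\phi_0,\sin\phi_0),\quad z_\perp=\mathrm{col}(\sin\phi_0,-\cos\phi_0),\quad V=\mathrm{diag}(1,\sqrt{\bar q})\,[\,z\ \ z_\perp].
$$

The matrix $V$ diagonalises $\bar G$. Its columns describe the two waves that travel along the reference string. The next lemma, proved in Appendix A, passes to these coordinates and numbers the vehicles from the rear.

**Lemma 1.** *Let all types lie in a fixed compact subset of $(0,\infty)^3$ and within distance $d$ of the reference type. On a fixed disc around $0$ there are analytic vectors $z_{\rm L}(s),z_{\rm R}(s)=z+O(|s|)$ and uniformly bounded analytic matrices $S_j(s)$, each depending only on the type of vehicle $N+1-j$, with the following properties. A point $s$ of the disc with $\operatorname{Re}s\ge0$ is an eigenvalue if and only if*

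$$
z_{\rm L}^{\mathrm T}S_N\cdots S_1z_{\rm R}=0.\tag{4}
$$

*Moreover, with $W_j=V^{-1}(G_{N+1-j}-\bar G)V$,*

$$
S_j(s)=\mathrm{diag}(1,e^{-\beta(s)})+sW_j+O(d|s|^2),\qquad \beta(s)=gs-\nu s^2+O(|s|^3).\tag{5}
$$

Since $[\,z\ \ z_\perp]$ is symmetric and orthogonal, all real $q',r'$ satisfy

$$
V^{-1}\begin{bmatrix}0&0\\ q'&-2hr'\end{bmatrix}V=z_\perp\big(q'\bar q^{-1/2}z-2hr'z_\perp\big)^{\mathrm T}.\tag{6}
$$

### 2.2 Weakly modulated strings

A weak modulation of the types couples the two waves. For an envelope $p\in C^1[0,1]$, a length $\ell$ and an odd positive integer $n$, define

$$
\omega_n=\frac{\pi n}{g\ell},\qquad \eta_j^{(n)}=-\frac{2p(j/\ell)}{\omega_n\ell}\,\sin\frac{\pi nj}{\ell},\qquad j=1,\dots,\ell.\tag{7}
$$

For a real $2\times 2$ matrix $C$ and $\Theta\ge0$, let $\Phi(\zeta)$ be the transition matrix from $t=0$ to $t=1$ of

$$
Y'=\begin{bmatrix}0&-p(t)C_{12}\\ p(t)C_{21}&-(g\zeta+\nu\Theta)\end{bmatrix}Y.\tag{8}
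$$

It is an entire function of $\zeta$. The following lemma is proved in Appendix B.

**Lemma 2.** *Let $\ell\to\infty$, $n\to\infty$ and $\omega_n^2\ell\to\Theta$, and put $s=\mathrm i\omega_n+\zeta/\ell$. Suppose that $S_1,\dots,S_\ell$ are independent and $\mathbb EW_j=\eta^{(n)}_jC$. Suppose also that $\omega_n\|W_j\|=o(\ell^{-1/2})$ and that the remainder of $S_j$ in (5) is $o(1/\ell)$, uniformly in $j$, in the realisation and for bounded $\zeta$. Then*

$$
S_\ell\cdots S_1\to\mathrm{diag}(1,-1)\,\Phi(\zeta)
$$

*in probability, uniformly on compact sets of $\zeta$.*

The envelope can be chosen to create an unstable eigenvalue. Put

$$
\kappa(\phi)=C_{21}\cos^2\phi+C_{12}\sin^2\phi .
$$

**Lemma 3.** *Let $\zeta_0>0$ and $\phi\in C^2[0,1]$ with $\kappa(\phi(t))\ne0$ for all $t$. Define $p$ by*

$$
\phi'=p\,\kappa(\phi)-(g\zeta_0+\nu\Theta)\sin\phi\cos\phi.\tag{9}
$$

*(i) If $\phi(0)=\phi_0$, $\phi(1)=\pi/2-\phi_0$ and the hypotheses of Lemma 2 hold with $\ell=N$, then the string is unstable w.h.p.*

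*(ii) If $\phi(0)=0$ and $\phi(1)=\pi/2$, then $\zeta_0$ is an isolated zero of $\Phi_{11}$.*

**Proof.** Equation (9) governs the polar angle of a real solution of (8) at $\zeta=\zeta_0$. In case (ii) this gives $\Phi_{11}(\zeta_0)=0$. In case (i) it shows that $F(\zeta)=z^{\mathrm T}\mathrm{diag}(1,-1)\Phi(\zeta)z$ vanishes at $\zeta_0$, since $\cos(\phi_0+\phi(1))=0$.

As $\zeta\to+\infty$, solutions of (8) stay bounded and $Y_2(t)\to0$ for $t>0$. Hence $\Phi(\zeta)\to\mathrm{diag}(1,0)$, and neither $\Phi_{11}$ nor $F$ vanishes identically. In case (i), the left side of (4) converges to $F$ by Lemma 2. Rouché's theorem gives w.h.p. a zero with $\operatorname{Re}\zeta>0$. ∎

### 2.3 Removing the modulation

A random string has no built-in modulation. However, a sufficiently weak modulation at an unknown frequency cannot be detected statistically. The next lemma makes use of this.

**Lemma 4.** *Consider a sequence of probability measures $\mathbb P$, events $\mathcal U$, and probability measures $\mathbb Q_1,\dots,\mathbb Q_M$ with densities $L_k$ with respect to $\mathbb P$. Suppose that $\mathbb E L_kL_l\le1+o(1)$ uniformly for $k\ne l$. Suppose also that $\min_k\mathbb Q_k(\mathcal U\cap\{L_k\le B\})\to1$ for some $B=o(M)$. Then $\mathbb P(\mathcal U)\to1$.*

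**Proof.** The variable $X=M^{-1}\sum_kL_k\mathbf 1\{L_k\le B\}$ satisfies $\mathbb EX^2\le B/M+1+o(1)$ and $\mathbb E[X\mathbf 1_{\mathcal U}]\to1$. The Cauchy–Schwarz inequality gives the claim. ∎

The required near-orthogonality comes from (7). For $1\ll n,n'\ll\ell$ and $n\ne n'$, summation by parts gives

$$
\sum_j\big(\eta_j^{(n)}\big)^2=\frac{2\int_0^1p^2+o(1)}{\omega_n^2\ell},\qquad
\sum_j\eta_j^{(n)}\eta_j^{(n')}=O\Big(\frac1{\omega_n\omega_{n'}\ell\,|n-n'|}\Big).\tag{10}
$$

Given $n_0=\ell^{1/2-o(1)}$, let $\mathcal N(n_0)$ be a maximal set of odd integers in $[n_0,\,n_0(1+1/\log\ell)]$ with mutual distances at least $\log^2\ell$. It has $\ell^{1/2-o(1)}$ elements. Lemmas 2 and 3 apply along every admissible sequence of $n$, so their conclusions will be uniform over this set.

## 3 Aligned fleets

The stability result uses the following restriction on the parameters.

**Assumption 5.** *$0<h\le1$, and every type satisfies $h(1-h)r^2\le ma$.*

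For $h=1$ this puts no restriction on the types. If $r^2\le4ma$, it holds for every $h\in(0,1]$.

**Theorem 6.** *Under Assumption 5, suppose that $2hr_j=\alpha_j+\gamma_jm_ja_j$ with*

$$
\alpha_1\ge\dots\ge\alpha_N\ge0,\qquad 0\le\gamma_1\le\dots\le\gamma_N.
$$

*Then the string is stable. In particular, every string from an aligned fleet is stable.*

The choice $\gamma_j=0$ is the ordering assumption of [1].

**Proof.** Put $\sigma_j=a_j\Delta_j$, $k_j=(1-h)r_j$ and $u_j=v_j-\gamma_j\sigma_j$. Set $\gamma_0=\sigma_0=u_0=0$ and $\alpha_{N+1}=\sigma_{N+1}=0$. By (1),

$$
m_j\dot u_j=(\alpha_j+k_j)w_j-k_{j+1}w_{j+1}+\sigma_j-\sigma_{j+1}.
$$

Consider the positive definite function

$$
H=\frac12\sum_jm_ju_j^2+\frac12\sum_j(1+\alpha_j\gamma_j)a_j\Delta_j^2 .
$$

Write $u_j-u_{j-1}=-w_j+e_j$ with $e_j=\gamma_{j-1}\sigma_{j-1}-\gamma_j\sigma_j$. Since $\sum_jv_j(\sigma_j-\sigma_{j+1})=-\sum_j\sigma_jw_j$, the derivative of the second sum in $H$ cancels, and

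$$
\dot H=\sum_j\alpha_jv_jw_j-\sum_jk_jw_j(w_j-e_j)-\sum_j\gamma_j\sigma_j(\sigma_j-\sigma_{j+1}).
$$

The identity $2v_jw_j=v_{j-1}^2-v_j^2-w_j^2$ gives

$$
\sum_j\alpha_jv_jw_j\le-\frac12\sum_j(\alpha_j-\alpha_{j+1})v_j^2\le-\frac12\alpha_Nv_N^2 .
$$

Similarly,

$$
\sum_j\gamma_j\sigma_j(\sigma_j-\sigma_{j+1})=\frac12\gamma_N\sigma_N^2+\frac12\sum_jD_j,
$$

where $D_j=\gamma_{j-1}(\sigma_{j-1}-\sigma_j)^2+(\gamma_j-\gamma_{j-1})\sigma_j^2\ge0$.

Now $e_j=\gamma_{j-1}(\sigma_{j-1}-\sigma_j)-(\gamma_j-\gamma_{j-1})\sigma_j$, so $e_j^2\le\gamma_jD_j$ by Cauchy–Schwarz. Assumption 5 yields $k_j\ge0$ and $k_j\gamma_j\le2h(1-h)r_j^2/(m_ja_j)\le2$. Therefore

$$
-k_jw_j(w_j-e_j)\le k_je_j^2/4\le D_j/2,
$$

and altogether

$$
\dot H\le-\tfrac12\alpha_Nv_N^2-\tfrac12\gamma_N\sigma_N^2 .
$$

Thus no eigenvalue has positive real part. An imaginary eigenvalue would give a periodic solution, along which $H$ is constant. As $\alpha_N$ and $\gamma_N$ are not both zero, its eigenvector would have $v_N=0$ or $\Delta_N=0$. This was excluded in Section 2.1. ∎

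## 4 Non-aligned fleets

Assumption 5 is not needed in this section or the next.

**Theorem 7.** *Let $h>0$. Let the types be drawn independently from a distribution whose support is a compact, non-aligned subset of $(0,\infty)^3$. Then the string is unstable with probability tending to one as $N\to\infty$.*

**Proof.** Choose the reference type $\bar m=\mathbb Em$, $\bar a=1/\mathbb E(1/a)$ and $\bar r=\bar a\,\mathbb E(r/a)$. Then $\bar G=\mathbb EG_j$, so $\mathbb EW_j=0$. Write $q=ma$.

*Step 1: a direction of modulation.* Let $\mathcal L\subset\mathbb R^2$ be the span of the vectors $(q-\bar q,\,r-\bar r)$ over the support. We claim that $\mathcal L$ contains a vector $(q',r')$ with

$$
r'\,(r'-q'\bar r/\bar q)>0.\tag{11}
$$

If $(0,1)\in\mathcal L$, this vector will do. The case $\mathcal L=\{0\}$ is excluded, since the support would be aligned. In the remaining case $\mathcal L$ is spanned by some $(1,\gamma)$, and all types satisfy $r=\alpha+\gamma q$ with $\alpha=\bar r-\gamma\bar q$. One of $\alpha,\gamma$ is negative by non-alignment, and the other is positive because $r>0$. For $(q',r')=(1,\gamma)$, the left side of (11) equals $-\alpha\gamma/\bar q>0$.

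*Step 2: the coupling matrix.* As $\psi$ ranges over the bounded functions of the type, the vectors $\mathbb E[(\psi/a)(q-\bar q,\,r-\bar r)]$ form a linear space with the same orthogonal complement as $\mathcal L$. Hence $\psi$ can be chosen so that this vector is $(q',r')$. Put $\psi_0=\psi-\mathbb E\psi$ and $C=\mathbb E[\psi_0W]$, where $W=V^{-1}(G-\bar G)V$. We have

$$
G=\frac{\bar a}{a}\,\bar G+\frac1a\begin{bmatrix}0&0\\ q-\bar q&-2h(r-\bar r)\end{bmatrix},
$$

and $V^{-1}\bar GV$ is diagonal. So $C$ has the same off-diagonal entries as (6):

$$
C_{12}=hr'\sin2\phi_0+\frac{q'}{\sqrt{\bar q}}\sin^2\phi_0,\qquad C_{21}=hr'\sin2\phi_0-\frac{q'}{\sqrt{\bar q}}\cos^2\phi_0 .
$$

Using $\cot2\phi_0=h\bar r/\sqrt{\bar q}$, this gives

$$
\kappa(\phi_0)=h\,(r'-q'\bar r/\bar q)\sin2\phi_0,\qquad \kappa(\pi/2-\phi_0)=h\,r'\sin2\phi_0 .
$$

By (11) these numbers have the same sign. Since $\kappa$ is affine in $\sin^2\phi$, it has no zero on $[\phi_0,\pi/2-\phi_0]$. Let $\phi(t)$ traverse this interval linearly, take $\Theta=0$ and $\zeta_0=1$, and define $p$ by (9).

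*Step 3: change of measure.* Let $\ell=N$ and $n_0=N^{1/2}(\log N)^{-1/4}$. For $n\in\mathcal N(n_0)$, define $\mathbb Q_n$ by the density

$$
L_n=\prod_{j=1}^N\big(1+\eta_j^{(n)}\psi_{0,j}\big),
$$

where $\psi_{0,j}$ is $\psi_0$ evaluated at vehicle $N+1-j$. The factors are positive for large $N$, because $\eta_j^{(n)}=O(1/n)$.

Under $\mathbb Q_n$ the types are independent and $W_j$ has mean $\eta_j^{(n)}C$. Also, $\omega_n^2N$ is of order $(\log N)^{-1/2}$ and so tends to zero. All hypotheses of Lemma 2 hold, and by Lemma 3(i) the string is unstable w.h.p. under $\mathbb Q_n$.

Under the original distribution,

$$
\mathbb EL_nL_{n'}\le\exp\Big(\mathbb E\psi_0^2\,\sum_j\eta_j^{(n)}\eta_j^{(n')}\Big).
$$

By (10), the right side is $1+o(1)$ for $n\ne n'$ and $\exp O(\sqrt{\log N})$ for $n=n'$. Markov's inequality therefore gives $\mathbb Q_n(L_n>N^{1/4})\to0$. Lemma 4 with $B=N^{1/4}$ and $M=N^{1/2-o(1)}$ completes the proof. ∎

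## 5 Tolerances in the velocity gains

Consider now vehicles that are identical except for errors in the velocity gains:

$$
m_j=\bar m,\qquad a_j=\bar a,\qquad r_{N+1-j}=\bar r\,(1+\varepsilon\xi_j).\tag{12}
$$

Two types that differ only in $r$ are never aligned. By Theorem 7, every positive tolerance therefore limits the length of the string. The next two theorems locate this limit.

**Theorem 8 (worst case).** *There are $c,c'>0$, depending only on $h,\bar m,\bar a,\bar r$, such that the following holds for all sufficiently small $\varepsilon$. Every string (12) with $|\xi_j|\le1$ and $N\le c\,\varepsilon^{-2}$ is stable. For every $N\ge c'\varepsilon^{-2}$, some string (12) with $|\xi_j|\le1$ is unstable.*

**Assumption 9.** *The $\xi_j$ are independent copies of a fixed bounded random variable $\xi$ that is strictly sub-Gaussian with unit variance: $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb Ee^{t\xi}\le e^{t^2/2}$ for all real $t$.*

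Examples are the uniform distributions on $[-\sqrt3,\sqrt3]$ and on $\{-1,1\}$.

**Theorem 10 (random case).** *With $\mu$ from (3), put*

$$
K=\frac{2(1+\mu^2)}{h\mu(1-\mu^2)},\qquad \tau_*=K\min\{1,2\mu\}.\tag{13}
$$

*Consider (12) under Assumption 9, with $\varepsilon\to0$ and $N=N(\varepsilon)$.*

*(i) If $\limsup\varepsilon^2\log N<\tau_*$, the string is stable w.h.p.*

*(ii) If $\liminf\varepsilon^2\log N>\tau_*$, the string is unstable w.h.p.*

### 5.1 Deterministic estimates

By (6), the string (12) has $W_j=\varepsilon\xi_jC$ with the real symmetric matrix $C=-(2h\bar r/\bar a)\,z_\perp z_\perp^{\mathrm T}$. Thus $\kappa(\phi)$ is a constant, and

$$
\kappa=C_{12}=\frac{h\bar r}{\bar a}\sqrt{1-\mu^2},\qquad K=\frac{2\nu}{\kappa^2}.\tag{14}
$$

For $\operatorname{Re}s\ge0$, put $\omega=\operatorname{Im}s$ and $\varrho=g\operatorname{Re}s+\nu\omega^2$. For a nonzero solution of $y_j=S_j(s)y_{j-1}$, define

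$$
U_j=\frac{|y_{j,2}|^2}{|y_j|^2},\qquad Z_j=\frac{y_{j,1}^*\,y_{j,2}}{|y_j|^2},\qquad\text{so that}\quad |Z_j|^2=U_j(1-U_j).
$$

The quantity $U_j$ is the share of the second wave at position $j$.

**Lemma 11.** *Let the $\xi_j$ be bounded by a fixed constant, and let $\varepsilon$ be small.*

*(i) For a constant $c_1$, every eigenvalue with $\operatorname{Re}s\ge0$ lies in $\Omega=\{\operatorname{Re}s\ge0,\ |s|\le c_1\varepsilon\}$. For such an eigenvalue, the solution with $y_0=z_{\rm R}$ satisfies*

$$
U_0=\frac{1-\mu}2+O(\varepsilon),\qquad U_N=\frac{1+\mu}2+O(\varepsilon).\tag{15}
$$

*(ii) For $s\in\Omega$, one has $\|S_j^{\pm1}\|\le1+O(\varrho)$, and every nonzero solution satisfies*

$$
U_j-U_{j-1}=-2\varrho|Z_{j-1}|^2+2\kappa\varepsilon\omega\xi_j\operatorname{Im}Z_{j-1}+O(\varepsilon\varrho),\tag{16}
$$

$$
\omega\operatorname{Im}(Z_j^2-Z_{j-1}^2)=-2g\omega^2\operatorname{Re}(Z_{j-1}^2)+O(\varepsilon\varrho).\tag{17}
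$$

The proof is in Appendix C. By (15), stability can be lost only if the errors raise $U$ by about $\mu$, against the negative drift in (16).

**Proof of Theorem 8.** On $\Omega$, both $\omega$ and $\varrho$ are $O(\varepsilon)$, so (16) gives $U_j-U_{j-1}\le O(\varepsilon^2)$. Hence (15) is impossible for $N\le c\,\varepsilon^{-2}$ with $c$ small.

For the converse, take $\Theta=\zeta_0=1$ and an envelope as in Lemma 3(i). Let $\ell=N$, choose $n$ with $\omega_n^2N\to1$, and set $r_{N+1-j}=\bar r(1+\eta_j^{(n)})$. Then $W_j=\eta_j^{(n)}C$ and $|\eta_j^{(n)}|\le\sqrt{c'/N}$ for a constant $c'$. Lemma 2 applies to these deterministic matrices, so the string is unstable for all large $N$. For $N\ge c'\varepsilon^{-2}$ it has the form (12) with $|\xi_j|\le1$. ∎

### 5.2 Stability below the threshold

For $0<u\le1$, a *$u$-cell* is a subset of $\{s\in\Omega:\varrho\le u\}$ of diameter at most $u$. Given $c_0>0$, the *rise* of a solution between indices $k\le l$ is

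$$
R(k,l)=U_l-U_k+c_0\varrho\sum_{k\le j<l}U_j(1-U_j).
$$

**Lemma 12.** *Under Assumption 9, let $0<K'<K$. There is $c_0>0$ such that the following holds for all fixed $A,d>0$ and all sufficiently small $\varepsilon$. Take any $u$-cell and any stretch of at most $A/u$ consecutive steps. The probability that some $s$ in the cell and some nonzero solution have a rise of at least $d$ within the stretch is at most $\exp(-K'd/\varepsilon^2)$.*

This is proved in Appendix D. Bounded rises force $U$ to return to small values.

**Lemma 13.** *Let $0<\delta<1/4$, $A=1+4/(c_0\delta(1-\delta))$, $n_u=\lceil A/u\rceil$ and $\varrho\ge u/2$. Consider a solution $y_0,\dots,y_{N'}$ with $N'\ge n_u$. Suppose that $U_j\le1-\delta$ for $j\le n_u$, and that $R(k,l)<1-2\delta$ whenever $l-k\le n_u$. Then $U_k\le\delta$ for some $k>N'-n_u$.*

**Proof.** Let $k\le N'-n_u$ be such that $k=0$ or $U_k\le\delta$. The hypotheses give $U_j\le1-\delta$ for $k\le j\le k+n_u$. If $U_j>\delta$ for all $k<j\le k+n_u$, then

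$$
R(k,k+n_u)\ge-1+c_0\varrho\,(n_u-1)\,\delta(1-\delta)\ge1,
$$

a contradiction. So $U_j\le\delta$ for one of these $j$. Iterating from $k=0$ proves the claim. ∎

**Proof of Theorem 10(i).** Choose $K'<K$ and $\delta\in(0,1/4)$ such that

$$
\limsup\varepsilon^2\log N<K'\min\{1-2\delta,\ 2(\mu-2\delta)\}.
$$

Use the scales $u=2^k/N\le1$, $k\ge0$. At scale $u$, the set $\{s\in\Omega:\varrho\le u\}$ lies in a rectangle with sides $O(u)$ and $O(\sqrt u)$, so it is covered by $O(u^{-1/2})$ cells. Every interval of at most $n_u$ steps lies in one of $O(Nu)$ fixed stretches of at most $2n_u$ steps. Summing over the scales,

$$
\sum_u u^{-1/2}\,Nu=O(N),\qquad \sum_uu^{-1/2}=O(\sqrt N).
$$

By Lemma 12 and a union bound, the following hold w.h.p. at all scales, in all cells and for all solutions:

- (a) every rise over at most $n_u$ steps is less than $1-2\delta$;
- (b) every rise within the first $n_u$ steps, or within the last $n_u$ steps, is less than $\mu-2\delta$.

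Assume (a) and (b), and suppose that $s\in\Omega$ is an eigenvalue. Let $u$ be the smallest scale with $u\ge\varrho$. If $N\le n_u$, then (15) contradicts (b).

If $N>n_u$, then $u>1/N$ and hence $\varrho>u/2$. By (15) and (b), $U_j\le1-\delta$ for $j\le n_u$. Lemma 13 gives $U_k\le\delta$ for some $k>N-n_u$. Then (b) gives $U_N<\mu-\delta$, which again contradicts (15). ∎

### 5.3 Instability above the threshold

**Proof of Theorem 10(ii).** By passing to subsequences, assume that $\varepsilon^2\log N\to\tau\in(\tau_*,\infty]$.

*Step 1: a cheap envelope.* Call $J=\Theta^{-1}\int_0^1p^2$ the *cost* of an envelope. Given $0\le\phi_a<\phi_b\le\pi/2$ and $\delta>0$, choose $\Theta>0$ so that the solution of

$$
\phi'=\Theta\,(\nu\sin\phi\cos\phi+\delta),\qquad\phi(0)=\phi_a,
$$

has $\phi(1)=\phi_b$. For $\zeta_0=0$, equation (9) gives $0<\kappa p\le2\phi'$. Hence, by (14),

$$
J\le\frac4{\kappa^2}\int_{\phi_a}^{\phi_b}(\nu\sin\phi\cos\phi+\delta)\,\mathrm d\phi\le K(\sin^2\phi_b-\sin^2\phi_a)+\frac{2\pi\delta}{\kappa^2}.
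$$

The cost is continuous in $\zeta_0$. Taking $\delta$ and $\zeta_0>0$ small, there are envelopes for Lemma 3(i) with cost below any given number larger than $K\mu$. Likewise, there are envelopes for Lemma 3(ii) with cost below any given number larger than $K$.

*Step 2: modulating a block.* Take a block of $\ell$ consecutive vehicles with $\liminf\varepsilon^2\log\ell>0$, and index it by $1,\dots,\ell$. For $n\in\mathcal N(g\sqrt{\Theta\ell}/\pi)$, use the density

$$
L=\prod_{j=1}^\ell(1+t_j\xi_j),\qquad t_j=\eta_j^{(n)}/\varepsilon .
$$

Here $\max_j|t_j|\to0$ and $\omega_n^2\ell\to\Theta$. Under the new measure, $W_j$ has mean $\eta_j^{(n)}C$. Since $\|W_j\|=O(\varepsilon)$ and the remainder in (5) is $O(\varepsilon/\ell)$, Lemma 2 applies to the block.

Under the same measure, $\log(1+t_j\xi_j)$ has mean $t_j^2/2+O(|t_j|^3)$ and variance $O(t_j^2)$. By (10) and Chebyshev's inequality, $\varepsilon^2\log L\to J$ in probability.

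Two such densities on disjoint blocks satisfy $\mathbb ELL'=1$. For different $n$ on the same block, (10) gives $\mathbb ELL'\le\exp O(\varepsilon^{-2}\log^{-2}\ell)=1+o(1)$. By Lemma 4, it suffices to find $M$ such measures, each making the string unstable w.h.p., with

$$
\liminf\varepsilon^2\log M>J.\tag{18}
$$

*Step 3: the case $\tau>2K\mu$.* Take $\ell=N$ and an envelope for Lemma 3(i) with $J<\tau/2$. Each measure makes the string unstable w.h.p., and $M=N^{1/2-o(1)}$ satisfies (18).

*Step 4: the remaining case $K<\tau\le2K\mu$.* Put $\tau_1=\frac32(\tau-K)$ and $\ell=\lceil\exp(\tau_1/\varepsilon^2)\rceil$. Since $\tau<2K$,

$$
0<\tau-\tau_1<K<\tau-\tau_1/2.\tag{19}
$$

Fill the middle third of the string with disjoint blocks of length $\ell$, and take an envelope for Lemma 3(ii) with $J<\tau-\tau_1/2$. There are $M=N\ell^{-1/2-o(1)}$ choices of block and frequency, so (18) holds. It remains to prove instability under each of these measures.

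Let the block occupy the steps $k+1,\dots,k+\ell$. The left side of (4) equals $\tilde y^{\mathrm T}S_{k+\ell}\cdots S_{k+1}\,y$, where

$$
y=S_k\cdots S_1z_{\rm R},\qquad \tilde y=S_{k+\ell+1}^{\mathrm T}\cdots S_N^{\mathrm T}z_{\rm L}.
$$

Both vectors involve only unmodulated vehicles, and both recursions start from $U=(1-\mu)/2+O(\varepsilon)$. Since $C$ is symmetric, $S_j^{\mathrm T}$ also has the form (5). Lemmas 11(ii), 12 and 13 therefore apply to both recursions.

Let $s=\mathrm i\omega_n+\zeta/\ell$, with $\zeta$ in a small closed disc around $\zeta_0$ inside the right half-plane. Then $\ell\varrho=g\operatorname{Re}\zeta+\nu\Theta+o(1)$. For a sufficiently small disc, these $s$ form one $u$-cell with $u=\frac32(g\zeta_0+\nu\Theta)/\ell$, on which $\varrho\ge u/2$.

Fix $K'\in(\tau-\tau_1,K)$ and any small $\delta>0$ with $K'(1-2\delta)>\tau-\tau_1$. Only $O(N/\ell)$ stretches have to be considered for this cell. By Lemma 12, w.h.p. neither recursion has a rise of $1-2\delta$ over at most $n_u$ steps. Also w.h.p., neither has a rise of $\delta$ within its first or its last $n_u$ steps. By Lemma 13, both then end with $U\le2\delta$, throughout the disc.

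As $\delta$ is arbitrarily small, $y$ and $\tilde y$, divided by their first components, converge to $\vec e_1$ in probability, uniformly on the disc. After division by these two nonvanishing analytic factors, the left side of (4) converges to $\Phi_{11}(\zeta)$ by Lemma 2. Lemma 3(ii) and Rouché's theorem give an eigenvalue with positive real part w.h.p. All estimates are uniform in the block and the frequency. ∎

## 6 Examples

**Three vehicles.** Large differences between the gains can destabilise a very short string. Let $h=1$, $m_j=a_j=1$ and $N=3$. With $d_j=s^2+2r_js+1$, the characteristic polynomial is $d_1d_2d_3+s^2(d_1+d_3+1)$. For $(r_1,r_2,r_3)=(\frac1{40},\frac12,\frac1{40})$ it equals

$$
s^6+1.1s^5+5.1025s^4+2.3025s^3+6.1025s^2+1.1s+1 .
$$

The first column of its Routh array is approximately $1,\ 1.1,\ 3.01,\ 0.437,\ 0.049,\ -8.2,\ 1$, so the string is unstable. By Theorem 6, it becomes stable if the middle vehicle moves to the front or to the rear.

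**Two types.** Solving (2) for $\alpha$ and $\gamma$ shows that two types are aligned if and only if

$$
(r-r')\Big(\frac r{ma}-\frac{r'}{m'a'}\Big)\le0 .
$$

**A common damping ratio.** Suppose that all links are tuned to the same value of $r/\sqrt{ma}$. The points $(ma,r)$ then lie on a strictly concave curve. Such a fleet is aligned if $ma$ takes at most two values, and it is not aligned if $ma$ takes three.

**The simulation parameters of [1].** For $\bar m=\bar a=\bar r=1$ and $h=1/2$, one finds $\mu^2=1/5$ and $\tau_*=12$. Under Assumption 9, the critical length is $\exp((12+o(1))/\varepsilon^2)$.

## 7 Summary and discussion

Sections 3 and 4 combine into the answer to the question in the title.

**Theorem 14.** *For a fleet satisfying Assumption 5, the following are equivalent:*

*(i) every string from the fleet is stable;*

*(ii) every string that uses at most three of its types is stable;*

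*(iii) the fleet is aligned.*

*The implications (i) ⇒ (ii) ⇒ (iii) hold for every $h>0$ without Assumption 5.*

**Proof.** Theorem 6 gives (iii) ⇒ (i), and (i) ⇒ (ii) is trivial. For each type, the pairs $(\alpha,\gamma)\in[0,\infty)^2$ satisfying (2) form a compact segment. If the fleet is not aligned, these segments have no common point. By Helly's theorem in the plane, at most three of them already have no common point. Theorem 7, applied to the uniform distribution on the corresponding types, yields an unstable string. ∎

### 7.1 The role of the ordering assumption

Along solutions of (1), with $r_{N+1}=0$,

$$
\frac{\mathrm d}{\mathrm dt}\,\frac12\sum_j(m_jv_j^2+a_j\Delta_j^2)=-\sum_jr_jw_j^2+h\sum_j(r_{j+1}-r_j)v_j^2 .
$$

Asymmetric velocity coupling thus supplies energy wherever the gain increases along the string. The ordering assumption of [1] removes these sources. Under Assumption 5, alignment makes them harmless, because a different quadratic function decreases. For a non-aligned fleet, some sequence of vehicles turns them into a growing oscillation.

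### 7.2 Systematic and random errors

Theorems 8 and 10 give very different critical lengths. Errors that vary slowly and almost periodically along the string can destabilise it at a length of order $\varepsilon^{-2}$. Small independent errors satisfying Assumption 9 need an exponentially long string, so they are of far less practical concern.

The minimum in (13) reflects two mechanisms. A resonance of the whole string uses the reflections at both ends. It costs $K\mu$ and has about $\sqrt N$ frequencies at which to occur. A resonance in the interior costs $K$, but it can also choose its location. The first determines the threshold for $\mu<1/2$ and the second for $\mu>1/2$.

### 7.3 Future directions

Outside Assumption 5, alignment remains necessary, but its sufficiency is not decided here. The exponent of the critical length also remains open for error distributions that are not strictly sub-Gaussian. Extensions to vehicle models with actuator lag would be of interest.

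## Appendix A. Proof of Lemma 1

With $D=\mathrm{diag}(1,\sqrt{\bar q})$,

$$
D^{-1}\bar GD=-\frac{h\bar r}{\bar a}I+\frac g2\begin{bmatrix}\cos2\phi_0&\sin2\phi_0\\ \sin2\phi_0&-\cos2\phi_0\end{bmatrix}.
$$

This matrix has eigenvectors $z$ and $z_\perp$, with eigenvalues $-h\bar r/\bar a\pm g/2$. The matrix $(\bar T(s)-I)/s$ is analytic and has distinct eigenvalues at $s=0$. So there is an analytic $V(s)$ with $V(0)=V$ and

$$
V(s)^{-1}\bar T(s)V(s)=\lambda(s)\,\mathrm{diag}(1,e^{-\beta(s)}),\qquad\lambda(0)=1,\quad\beta(s)=gs+O(|s|^2).
$$

The trace and determinant of $\bar T$ give

$$
\sinh^2\frac\beta2=\frac{(\operatorname{tr}\bar T)^2}{4\det\bar T}-1=s^2\,\frac{\bar q+h^2\bar r^2+\bar m\bar rs+\bar m^2s^2/4}{(\bar a+\bar rs)^2-h^2\bar r^2s^2}.
$$

Since $\bar q/(\bar q+h^2\bar r^2)=1-\mu^2$, taking the square root yields

$$
\beta=gs\Big(1-\frac{\bar r(1+\mu^2)}{2\bar a}\,s\Big)+O(|s|^3)=gs-\nu s^2+O(|s|^3).
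$$

Set $S_j=\lambda^{-1}V(s)^{-1}T_{N+1-j}V(s)$, $z_{\rm R}=V(s)^{-1}\vec e_1$ and $z_{\rm L}=V(s)^{\mathrm T}\vec e_1$. Both vectors equal $z$ at $s=0$, and (4) follows. Finally, smooth dependence on the type gives $T_j-\bar T=s(G_j-\bar G)+O(d|s|^2)$, which proves (5). ∎

## Appendix B. Proof of Lemma 2

Put $\theta=\pi n/\ell=g\omega_n$ and $\Lambda=\mathrm{diag}(1,e^{-\mathrm i\theta})$. Then $\theta\to0$ and $\Lambda^\ell=\mathrm{diag}(1,-1)$. Write $\Lambda^{-j}S_j\Lambda^{j-1}=I+E_j$ and $\Pi_j=(I+E_j)\cdots(I+E_1)$. Since $S_\ell\cdots S_1=\Lambda^\ell\Pi_\ell$, it must be shown that $\Pi_\ell\to\Phi$.

By (5), $\beta(s)=\mathrm i\theta+(g\zeta+\nu\Theta)/\ell+o(1/\ell)$. By (7), $s\eta_j^{(n)}=-\ell^{-1}p(j/\ell)(e^{\mathrm ij\theta}-e^{-\mathrm ij\theta})+o(1/\ell)$. Hence $\|E_j\|=o(\ell^{-1/2})$ and

$$
\ell\,\mathbb EE_j=\begin{bmatrix}0&0\\0&-(g\zeta+\nu\Theta)\end{bmatrix}-p(j/\ell)\,(e^{\mathrm ij\theta}-e^{-\mathrm ij\theta})\begin{bmatrix}C_{11}&C_{12}e^{-\mathrm ij\theta}\\ C_{21}e^{\mathrm ij\theta}&C_{22}\end{bmatrix}+o(1).
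$$

The non-oscillating part is the matrix $\mathcal A(j/\ell)$ of (8). The other terms are constant multiples of $p(j/\ell)e^{\pm\mathrm ij\theta}$ or $p(j/\ell)e^{\pm2\mathrm ij\theta}$. Their partial sums are $O(1/\theta)=o(\ell)$.

By independence, $\mathbb E\Pi_j=(I+\mathbb EE_j)\,\mathbb E\Pi_{j-1}$. These means are bounded and have increments $O(1/\ell)$. Summation by parts therefore gives

$$
\mathbb E\Pi_j=I+\frac1\ell\sum_{k\le j}\mathcal A(k/\ell)\,\mathbb E\Pi_{k-1}+o(1),
$$

uniformly in $j$. Gronwall's inequality yields $\mathbb E\Pi_\ell\to\Phi(\zeta)$.

The fluctuation $\Xi_j=\Pi_j-\mathbb E\Pi_j$ satisfies

$$
\Xi_j=(I+\mathbb EE_j)\,\Xi_{j-1}+(E_j-\mathbb EE_j)\,\Pi_{j-1}.
$$

The two terms are uncorrelated. In the Frobenius norm, it follows that

$$
\mathbb E\|\Xi_j\|_{\rm F}^2\le\big(1+O(1/\ell)\big)\,\mathbb E\|\Xi_{j-1}\|_{\rm F}^2+o(1/\ell),
$$

so $\mathbb E\|\Xi_\ell\|_{\rm F}^2\to0$. All estimates are uniform for bounded $\zeta$. Cauchy's formula on a larger circle then shows that $\mathbb E\sup\|\Pi_\ell-\Phi\|\to0$, with the supremum taken over any fixed disc. ∎

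## Appendix C. Proof of Lemma 11

(i) Let $(v,\Delta)$ be an eigenvector, so that $\Delta_j=w_j/s$. Multiplying the second equation of (1) by $v_j^*$ and summing gives

$$
\bar ms|v|^2+\frac{\bar a}s|w|^2+\sum_jr_j|w_j|^2=h\sum_jr_jw_j(v_{j-1}+v_j)^*.\tag{20}
$$

With $r_j$ replaced by $\bar r$, the right side has real part $-h\bar r|v_N|^2\le0$. The replacement changes it by $O(\varepsilon)|w||v|$. Taking real parts and using $\operatorname{Re}s\ge0$ gives $|w|=O(\varepsilon)|v|$. Then (20) implies $|s|\le O(\varepsilon^2)/|s|+O(\varepsilon)$, so $|s|=O(\varepsilon)$.

Now $y_0=z+O(\varepsilon)$. By (4), $y_N$ is parallel to $z_\perp+O(\varepsilon)$. This gives (15), because $\sin^2\phi_0=(1-\mu)/2$.

(ii) On $\Omega$ one has $|s|^2=O(\varrho)$, $\varrho=O(\varepsilon)$ and $\beta(s)=\mathrm ig\omega+\varrho+O(\varepsilon\varrho)$. Thus (5) can be written as

$$
S_j=\mathrm{diag}(1,e^{-\mathrm ig\omega-\varrho})\,\exp(\mathrm i\varepsilon\omega\xi_jC)+O(\varepsilon\varrho).
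$$

The exponential factor is unitary, which gives the norm bounds. It changes $U$ by $2\kappa\varepsilon\omega\xi_j\operatorname{Im}Z+O(\varepsilon^2\omega^2)$. The diagonal factor changes $U$ by $-2\varrho U(1-U)+O(\varrho^2)$. Together these give (16).

Similarly, $Z_j=(1-\mathrm ig\omega)Z_{j-1}+O(\varepsilon|\omega|+\varrho)$. Squaring, multiplying by $\omega=O(\varepsilon)$ and taking imaginary parts gives (17). ∎

## Appendix D. Proof of Lemma 12

Choose $K_1\in(K',K)$, and put $c_0=2(1-K_1/K)$ and $\lambda=K_1/\varepsilon^2$. Number the stretch from $0$.

*A fixed frequency and initial vector.* Fix $s$ in the cell and a deterministic unit vector $y_0$. Define

$$
\hat U_j=U_j-\frac{K_1\kappa^2}{2g}\,\omega\operatorname{Im}(Z_j^2)=U_j+O(\varepsilon).
$$

Write $Z=Z_{j-1}$, and let $\mathbb E_{j-1}$ denote expectation given the earlier steps. By Assumption 9,

$$
\frac1\lambda\log\mathbb E_{j-1}\exp\big(2\lambda\kappa\varepsilon\omega\xi_j\operatorname{Im}Z\big)\le2K_1\kappa^2\omega^2(\operatorname{Im}Z)^2=K_1\kappa^2\omega^2\big(|Z|^2-\operatorname{Re}(Z^2)\big).
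$$

By (17), the increment of the correction in $\hat U_j$ cancels the term containing $\operatorname{Re}(Z^2)$. By (14), $K_1\kappa^2\omega^2\le2(K_1/K)\varrho$. With (16), this gives, for a constant $c_2$,

$$
\frac1\lambda\log\mathbb E_{j-1}\,e^{\lambda(\hat U_j-\hat U_{j-1})}\le-c_0\varrho|Z|^2+c_2\varepsilon\varrho .
$$

Therefore $e^{\lambda X_l}$ is a supermartingale, where

$$
X_l=\hat U_l+c_0\varrho\sum_{j<l}|Z_j|^2-c_2\varepsilon\varrho\,l .
$$

On the stretch, $\varrho l\le A$. So $X_l=O(1)$ and $X_l-X_k=R(k,l)+O(\varepsilon)$.

Fix $\delta>0$ with $K_1(d-3\delta)>K'd$. Suppose that $R(k,l)\ge d-\delta$ for some $k\le l$. For small $\varepsilon$, this implies $X_l-X_k\ge d-2\delta$. Choose $b\in\delta\mathbb Z$ with $X_k\le b<X_k+\delta$. After the first index at which $X\le b$, the process then increases by at least $d-3\delta$.

For each fixed $b$, the maximal inequality for nonnegative supermartingales bounds the probability of such an increase by $e^{-\lambda(d-3\delta)}$. Only $O(1)$ values of $b$ can occur. Hence

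$$
\mathbb P\Big(\max_{k\le l}R(k,l)\ge d-\delta\Big)\le O(1)\,e^{-K_1(d-3\delta)/\varepsilon^2}.\tag{21}
$$

*All frequencies and initial vectors.* By Lemma 11(ii), products of consecutive $S_j$ within the stretch, and their inverses, are $O(1)$ on the cell. Also $\|S_j(s)-S_j(s')\|=O(|s-s'|)$. By telescoping, such products differ at $s$ and $s'$ by $O(|s-s'|/u)$.

Every $R(k,l)$ is therefore a Lipschitz function of $s/u$ and of the unit vector $y_0$. The Lipschitz constant does not depend on $u$, $\varepsilon$ or the realisation. Consequently, there is a deterministic net of $O(1)$ pairs $(s,y_0)$ such that a rise of at least $d$ anywhere implies a rise of at least $d-\delta$ at a point of the net. Summing (21) over the net gives at most $e^{-K'd/\varepsilon^2}$ for small $\varepsilon$. ∎
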